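\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\newcommand{\BiInt}{\mathtt{BiInt}}
\newcommand{\Int}{\mathtt{Int}}
\newcommand{\DualInt}{\mathtt{DualInt}}
\newcommand{\GBiInt}{\mathbf{GBiInt}}
\newcommand{\excl}{\mathbin{-\!\!\!<}}
\newcommand{\Sv}{\mathcal{S}}
\newcommand{\Pv}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ret}{\mathit{ret}}
\newcommand{\psf}{\mathit{psf}}
\newcommand{\ImpR}{({\to_R})}
\newcommand{\ExcL}{({\excl_L})}
\newcommand{\Ret}{(\mathit{Ret})}

\begin{document}
\title{A Short Completeness Proof for a Cut-free\\ Sequent Calculus for Bi-Intuitionistic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bi-intuitionistic logic has both intuitionistic implication and its dual,
exclusion. For the propositional logic, Buisman and Gor\'e gave a cut-free
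sequent calculus $\GBiInt$ in which a failed subproof hands information back
to the sequent below it. We give a short, self-contained proof of their
theorem that, for finite sequents, $\GBiInt$ is sound and complete for Kripke
semantics and their search strategy terminates. The calculus is unchanged. We
read the two variables of a proof tree as a single set of returned sequents.
When rules are chosen suitably, these sequents, ordered by inclusion, already
form a Kripke model, so no counter-model has to be assembled or revised.
Termination follows by watching one longest formula, an argument that also
gives a cubic bound on the length of branches.
\end{abstract}

\section{Introduction}

In propositional intuitionistic logic ($\Int$), the truth of
$\varphi\to\psi$ at a world depends on the successors of that world. Dual
intuitionistic logic ($\DualInt$) has instead the exclusion
$\varphi\excl\psi$, whose truth depends on the predecessors.
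Bi-intuitionistic logic ($\BiInt$), studied by Rauszer
\cite{rauszer74,rauszer80}, has both connectives.

The familiar sequent rules for $\Int$ and $\DualInt$ do not combine into a
cut-free calculus for $\BiInt$. Pinto and Uustalu found that the valid sequent
$p\vdash q,\ r\to((p\excl q)\wedge r)$ needs a cut (see \cite{pu11}). The
reason is that a successor can reveal something about the world it came from.
Buisman and Gor\'e \cite{bg07} dealt with this in their calculus $\GBiInt$,
which builds on rules of Dragalin \cite{dragalin} and \v{S}vejdar
\cite{svejdar}. A failed premise fills in two variables, and their contents
are used to enlarge the conclusion for a further attempt.

Their main theorem says that $\GBiInt$ is sound and complete and has
terminating proof search. Their termination proof separates forward, backward
and interleaved branches and introduces a degree of sequents. Their
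completeness proof uses a second procedure, which builds a graph of worlds,
keeps alternative versions of it in labelled components, and deletes and
rebuilds components as information comes back. Gor\'e and Postniece
\cite{gp10,postniece} later reworked the system by making refutations formal
objects alongside derivations. This is the closest later treatment that we
know. It adds a second kind of judgement, whose rules must also be justified.

Other approaches change the proof system further. There are cut-free labelled
\cite{pu09} and nested \cite{gpt08} calculi; completeness of the search
strategy in \cite{gpt08} is proved by simulating $\GBiInt$. One can also keep
ordinary sequents and allow cuts on subformulae \cite{la13,ko17,os22}. This
permits direct semantic completeness proofs, in the tradition of models whose
worlds are saturated sets of signed formulae \cite{fitting}, but those proofs
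use cut to obtain enough worlds.

We show that such a direct proof works for the original $\GBiInt$, with no
cuts and no refutation rules. It rests on two observations.
\begin{enumerate}
\item The inclusion test that stops $\GBiInt$ from enlarging a conclusion is
one half of the accessibility relation of a model. The other half holds
automatically. Hence the sequents at which the test succeeds for every
applicable rule form a single model, and only the usual truth lemma remains to
be proved.
\item As long as the formulae available on each side stay the same, a longest
formula cannot leave its side of the sequent. This rules out one of the two
directions of search, and the sequent must then grow.
\end{enumerate}
Several ingredients are inherited. The soundness invariant is a paired form of
the variable conditions of \cite{bg07}. The idea of following a formula of
maximal complexity comes from that paper, as does the preference for rules
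that bring back new information. Our stable sequents do the job of the
refutations of \cite{gp10}. What we contribute is the model in the first
observation and the well-founded relation behind the second. No result from
the cited papers is assumed.

Section~\ref{sec:syntax} fixes the logic. Section~\ref{sec:calculus} recalls
the calculus and proves termination. Sections~\ref{sec:sound}
and~\ref{sec:complete} prove soundness and completeness, and
Section~\ref{sec:conclusion} concludes.

\section{Syntax and Semantics of $\BiInt$}\label{sec:syntax}

\begin{definition}[Syntax]
With $p$ ranging over propositional variables, the formulae are
\[
\varphi ::= p\mid\top\mid\bot\mid\varphi\wedge\varphi\mid\varphi\vee\varphi
\mid\varphi\to\varphi\mid\varphi\excl\varphi .
\]
The two negations abbreviate $\varphi\to\bot$ and $\top\excl\varphi$.
\end{definition}

\begin{definition}[Model]
A model is a non-empty preordered set $(W,\le)$ together with an upward closed
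set of worlds for each $p$, the worlds that force $p$. Forcing, written
$\vDash$, is classical for $\top,\bot,\wedge,\vee$, and
\[
\begin{array}{lcl}
w\vDash\varphi\to\psi &\text{ iff }& \text{every $v\ge w$ with $v\vDash\varphi$ has $v\vDash\psi$},\\
w\vDash\varphi\excl\psi &\text{ iff }& \text{some $v\le w$ has $v\vDash\varphi$ and $v\nvDash\psi$}.
\end{array}
\]
A world rejects the formulae that it does not force.
\end{definition}

Induction on formulae gives \emph{persistence}: if $w\le v$, then $v$ forces
whatever $w$ forces, and $w$ rejects whatever $v$ rejects.

\begin{definition}[Validity]
A world falsifies $\Gamma\vdash\Delta$ if it forces all members of $\Gamma$
and rejects all members of $\Delta$. We call $\Gamma\vdash\Delta$ valid if no
world of any model falsifies it.
\end{definition}

\section{The Sequent Calculus $\GBiInt$}\label{sec:calculus}

The rules and the strategy in this section are those of \cite{bg07}. We attach
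the variables to the tree above a sequent, since that tree determines them.

\subsection{Sequents}

Let $\Sv$ and $\Pv$ be finite sets of finite sets of formulae. The
\emph{extended formulae} are the formulae and the expressions $\bigvee\Sv$ and
$\bigwedge\Pv$. A world forces $\bigvee\Sv$ iff it forces all members of some
$\Sigma\in\Sv$. It rejects $\bigwedge\Pv$ iff it rejects all members of some
$\Pi\in\Pv$. Persistence clearly extends to these expressions. They are
auxiliary symbols, decomposed only by the two special rules below.

\begin{definition}[Sequent]
A sequent $s=(\Gamma_s\vdash\Delta_s)$ is a pair of finite sets of extended
formulae. It is plain if it contains only formulae. A sequent $t$ extends $s$
if $\Gamma_s\subseteq\Gamma_t$ and $\Delta_s\subseteq\Delta_t$.
\end{definition}

Commas denote unions. The sequents that we want to decide are the plain ones.

\subsection{Sequent Rules}

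\begin{figure}[t]
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\multicolumn{4}{l}{\textbf{Axioms: }\Gamma\vdash\Delta\text{ where }
 \Gamma\cap\Delta\ne\emptyset\text{ or }\bot\in\Gamma\text{ or }\top\in\Delta}\\[4pt]
\multicolumn{4}{l}{\textbf{Static rules, }\text{with conclusion }\Gamma\vdash\Delta}\\
(\wedge_L) & \varphi\wedge\psi\in\Gamma & \Gamma,\varphi,\psi\vdash\Delta & \\
(\wedge_R) & \varphi\wedge\psi\in\Delta & \Gamma\vdash\Delta,\varphi & \Gamma\vdash\Delta,\psi\\
(\vee_L) & \varphi\vee\psi\in\Gamma & \Gamma,\varphi\vdash\Delta & \Gamma,\psi\vdash\Delta\\
(\vee_R) & \varphi\vee\psi\in\Delta & \Gamma\vdash\Delta,\varphi,\psi & \\
({\to_L}) & \varphi\to\psi\in\Gamma & \Gamma\vdash\Delta,\varphi & \Gamma,\psi\vdash\Delta\\
({\excl_R}) & \varphi\excl\psi\in\Delta & \Gamma,\psi\vdash\Delta & \Gamma\vdash\Delta,\varphi\\
({\to_R^I}) & \varphi\to\psi\in\Delta & \Gamma\vdash\Delta,\psi & \\
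({\excl_L^I}) & \varphi\excl\psi\in\Gamma & \Gamma,\varphi\vdash\Delta & \\[4pt]
\multicolumn{4}{l}{\textbf{Transitional rules, }\text{with conclusion }\Gamma\vdash\Delta}\\
\ImpR & \varphi\to\psi\in\Delta & \Gamma,\varphi\vdash\psi & \Gamma\vdash\Delta,\bigwedge\Pv_1\\
\ExcL & \varphi\excl\psi\in\Gamma & \varphi\vdash\Delta,\psi & \Gamma,\bigvee\Sv_1\vdash\Delta\\[4pt]
\multicolumn{4}{l}{\textbf{Special rules, }\text{with the conclusion shown}}\\
(\bigwedge_R) & \Gamma\vdash\Delta,\bigwedge\Pv & \multicolumn{2}{@{}l}{\Gamma\vdash\Delta,\Pi\quad\text{for each }\Pi\in\Pv}\\
(\bigvee_L) & \Gamma,\bigvee\Sv\vdash\Delta & \multicolumn{2}{@{}l}{\Gamma,\Sigma\vdash\Delta\quad\text{for each }\Sigma\in\Sv}\\[4pt]
\multicolumn{4}{l}{\Ret\text{ has no premises and applies only when nothing else does.}}
\end{array}
\]
\caption{The rules of $\GBiInt$. Premises are in the last two columns.}
\label{fig:rules}
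\end{figure}

The rules are in Fig.~\ref{fig:rules}. An instance of a static or special rule
is \emph{blocked} if its conclusion extends one of its premises. A
transitional instance is blocked if its conclusion extends its left premise.
Blocked instances do not apply.

A \emph{tree} is a finite tree of rule applications whose leaves are axioms or
instances of $\Ret$. Each tree has two \emph{variables} $(\Sv,\Pv)$. Let its
root be $\Gamma\vdash\Delta$. An axiom has $(\emptyset,\emptyset)$, and $\Ret$
has $(\{\Gamma\},\{\Delta\})$. Static and special rules take componentwise
unions over their premises. At $\ImpR$ we first build a tree $\T_1$ for the
left premise, with variables $(\Sv_1,\Pv_1)$. There are then three cases.
\begin{itemize}
\item[(a)] $\Pv_1=\emptyset$. There is no right premise, and the variables are
$(\Sv_1,\Pv_1)$.
\item[(b)] $\Pv_1\ne\emptyset$ and no $\Pi\in\Pv_1$ is a subset of $\Delta$.
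The right premise is created, and the variables are those of its tree $\T_2$.
\item[(c)] Some $\Pi\in\Pv_1$ is a subset of $\Delta$. There is no right
premise, and the variables are $(\{\Gamma\},\{\Delta\})$. We call such an
application \emph{idle}.
\end{itemize}
The cases for $\ExcL$ are the same, except that the tests compare $\Sv_1$ with
$\Gamma$.\footnote{As in \cite{bg07}, variables are meant to contain only
formulae. Theorem~\ref{thm:term} shows that they do during search from a plain
sequent. The soundness proof does not need this restriction.} The calculus is
symmetric under exchanging the two sides of sequents, $\Sv$ with $\Pv$,
$\wedge$ with $\vee$, $\top$ with $\bot$, and $\varphi\to\psi$ with
$\psi\excl\varphi$. In models this reverses $\le$ and exchanges forcing with
rejecting.

\begin{definition}[Derivation]
A tree is a derivation if it is an axiom, or it ends in a static or special
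rule and all its immediate subtrees are derivations, or it ends in a
transitional rule and some immediate subtree is a derivation. A sequent is
derivable if it is the root of a derivation.
\end{definition}

Each $\Gamma$ enters $\Sv$ at the same moment as a $\Delta$ enters $\Pv$. We
keep the two together.

\begin{definition}[Returned sequents]\label{def:ret}
For a tree $\T$ with root $s$, the set $\ret(\T)$ is
\begin{itemize}
\item $\emptyset$ at an axiom and in case (a);
\item $\{s\}$ at $\Ret$ and in case (c);
\item $\ret(\T_2)$ in case (b);
\item the union of the sets for the immediate subtrees at a static or special rule.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:ret}
The variables of $\T$ are $\Sv=\{\Gamma_t\mid t\in\ret(\T)\}$ and
$\Pv=\{\Delta_t\mid t\in\ret(\T)\}$. Moreover, $\T$ is a derivation iff
$\ret(\T)=\emptyset$.
\end{lemma}
\begin{proof}
Use induction on $\T$. At a transitional rule, the induction hypothesis shows
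that case (a) occurs iff $\T_1$ is a derivation, and that then
$\Sv_1=\Pv_1=\emptyset$. Outside case (a), therefore, $\T$ is a derivation iff
$\T_2$ exists and is one. The rest is a comparison of the definitions. \qed
\end{proof}

\subsection{Example}

\begin{example}
Put $A=(p\excl q)\wedge r$ and $X=r\to A$, and consider the sequent
$p\vdash q,X$ from the introduction. The static rules close every branch
except the one ending in $s=(p\vdash q,X,A,r)$. Apply $\ImpR$ to $s$. Its left
premise $p,r\vdash A$ has a tree that returns just
$p,q,r\vdash A,p\excl q$. Since $p\excl q\notin\Delta_s$, we are in case (b).
The special rule turns the right premise into $p\vdash q,X,A,r,p\excl q$, and
$({\excl_R})$ reduces this to two axioms. So nothing is returned at the root,
and the tree is a derivation.
\end{example}

\subsection{Termination Proof}

\begin{definition}[Strategy]
A search builds a tree depth-first. At each sequent it uses an axiom if
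possible, failing that a static or special rule, failing that a transitional
rule, and otherwise $\Ret$. At the transitional stage it may try several
instances, wholly or in part and each at most once, before keeping one.
\end{definition}

A plain sequent $\Gamma\vdash\Delta$ is \emph{saturated} if it is not an axiom
and no static rule applies to it. By the blocking condition, this means:
\begin{itemize}
\item[(S1)] $\Gamma\cap\Delta=\emptyset$, $\bot\notin\Gamma$ and $\top\notin\Delta$.
\item[(S2)] A conjunction in $\Gamma$ has both conjuncts in $\Gamma$, and one
in $\Delta$ has a conjunct in $\Delta$. A disjunction in $\Delta$ has both
disjuncts in $\Delta$, and one in $\Gamma$ has a disjunct in $\Gamma$.
\item[(S3)] If $\varphi\to\psi\in\Gamma$ or $\varphi\excl\psi\in\Delta$, then
$\varphi\in\Delta$ or $\psi\in\Gamma$.
\item[(S4)] If $\varphi\to\psi\in\Delta$ then $\psi\in\Delta$. If
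$\varphi\excl\psi\in\Gamma$ then $\varphi\in\Gamma$.
\end{itemize}

For plain $s$, let $\psf(s)$ be the set of \emph{proper} subformulae of the
formulae in $s$, and put
\[
L(s)=\Gamma_s\cup\psf(s),\qquad R(s)=\Delta_s\cup\psf(s).
\]
Write $t\sqsubseteq s$ if $\Gamma_t\subseteq L(s)$ and
$\Delta_t\subseteq R(s)$. In that case $t$ is plain and
$\psf(t)\subseteq\psf(s)$, so $L(t)\subseteq L(s)$ and $R(t)\subseteq R(s)$.
In particular, $\sqsubseteq$ is transitive.

\begin{definition}[Descent]
For plain sequents, $t\lhd s$ means that $t\sqsubseteq s$ and one of the
following holds:
\begin{itemize}
\item[(E)] $t$ extends $s$ and $t\ne s$;
\item[(F)] $\Gamma_s\subsetneq\Gamma_t$ and $\Delta_t\subseteq\psf(s)$;
\item[(B)] $\Delta_s\subsetneq\Delta_t$ and $\Gamma_t\subseteq\psf(s)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:wf}
If the formulae of $s_0$ have $n$ subformulae in all, then every chain
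$s_0\rhd s_1\rhd\cdots$ has at most $(2n+1)(n+1)^2$ members.
\end{lemma}
\begin{proof}
The sets $L(s_i)$ and $R(s_i)$ can only shrink, and each has at most $n$
elements. So the chain splits into at most $2n+1$ consecutive blocks, on each
of which both sets are constant. Consider a block with first member $u$. If
$u$ contains no formula, the chain ends there. Otherwise let $\chi$ be a
longest formula of $u$. By symmetry, suppose that $\chi\in\Gamma_u$.

For each $t$ in the block we have $\chi\in L(u)=L(t)$, whereas
$\chi\notin\psf(u)\supseteq\psf(t)$. Thus $\chi\in\Gamma_t\setminus\psf(t)$
throughout the block, so no step in it has type (B). Steps of types (E) and
(F) increase the pair $(|\Gamma|,|\Delta|)$ lexicographically, and this pair
takes at most $(n+1)^2$ values. \qed
\end{proof}

\begin{theorem}[Termination]\label{thm:term}
Every search from a plain sequent $s$ halts. Every sequent $t$ returned by the
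resulting tree extends $s$ and satisfies $t\sqsubseteq s$.
\end{theorem}
\begin{proof}
We use induction on $\lhd$, which Lemma~\ref{lem:wf} permits. Axioms and
$\Ret$ are trivial. A premise of a static rule adds proper subformulae to $s$,
at least one of them new to its side, so it is $\lhd\,s$ by (E).

Otherwise $s=(\Gamma\vdash\Delta)$ is saturated, and the search tries finitely
many transitional instances. By symmetry, consider $\ImpR$ for
$\varphi\to\psi\in\Delta$, with left premise $u=(\Gamma,\varphi\vdash\psi)$.
We have $\psi\in\Delta$ by (S4), so $\varphi\notin\Gamma$ because the instance
is not blocked. Hence $u\lhd s$ by (F). By the induction hypothesis, the search
from $u$ halts with a tree $\T_1$, and every $t\in\ret(\T_1)$ is plain and
satisfies
\begin{equation}\label{eq:small}
\Delta_t\subseteq R(u)=\{\psi\}\cup\psf(u)\subseteq\psf(s).
\end{equation}
In cases (a) and (c) there is nothing more to build. In case (b), the right
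premise is the saturated sequent $s$ with $\bigwedge\Pv_1$ added, so the
strategy must apply $(\bigwedge_R)$ to it. This gives the premises
$\Gamma\vdash\Delta,\Delta_t$ for $t\in\ret(\T_1)$. Each is $\lhd\,s$ by (E),
using \eqref{eq:small} and the test in (b). So the searches from these halt
too.

Finally, a returned sequent is either $s$ itself or is returned from one of
the above premises of type (E). The second claim follows from the induction
hypothesis, since extension and $\sqsubseteq$ are transitive. \qed
\end{proof}

Successive plain sequents on a branch thus descend in $\lhd$, with at most one
other sequent between them. So branches have length $O(n^3)$, with $n$ as in
Lemma~\ref{lem:wf}.

\section{Soundness}\label{sec:sound}

One invariant covers all trees, whether or not they follow the strategy.

\begin{lemma}\label{lem:sound}
A world that falsifies the root of a tree $\T$ falsifies some member of
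$\ret(\T)$.
\end{lemma}
\begin{proof}
We use induction on $\T$. Let $w$ falsify its root $s$. Then $s$ is not an
axiom. At $\Ret$ and in case (c), $s$ itself is returned.

At a static or special rule, $w$ falsifies a premise, and the induction
hypothesis applies. Indeed, for $\wedge$, $\vee$ and the special rules this is
the definition of forcing. For $({\to_L})$ and $({\excl_R})$ it follows from
$w\le w$. For $({\to_R^I})$, some $v\ge w$ rejects $\psi$, so $w$ does. For
$({\excl_L^I})$, some $v\le w$ forces $\varphi$, so $w$ does.

By symmetry it remains to treat $\ImpR$ in cases (a) and (b). Some $v\ge w$
forces $\varphi$ and rejects $\psi$. By persistence $v$ falsifies the left
premise, and hence some $t\in\ret(\T_1)$. This excludes case (a). By
persistence again, $w$ rejects all of $\Delta_t\in\Pv_1$. So $w$ falsifies the
right premise, and hence some member of $\ret(\T_2)=\ret(\T)$. \qed
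\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
Every derivable sequent is valid.
\end{theorem}
\begin{proof}
A derivation returns nothing by Lemma~\ref{lem:ret}. So no world falsifies its
root, by Lemma~\ref{lem:sound}. \qed
\end{proof}

\section{Completeness}\label{sec:complete}

\subsection{Proof Outline}

We fix a search that uses an idle application only when it has no alternative.
The sequents it returns are worlds of one model, and each of them falsifies
itself there. A sequent that is not derivable returns at least one such world.

\subsection{Stable Sequents}

Fix an enumeration of the rule instances, to be used for breaking ties. For
plain $s$, let $\T(s)$ be the tree built by the following search. At a
saturated sequent, first build $\T(u)$ for the left premise $u$ of every
applicable transitional instance. Keep an instance that is not idle if there
is one, and an idle instance otherwise. If no instance applies, use $\Ret$.
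Elsewhere just follow the strategy. This search halts by
Theorem~\ref{thm:term}. We write $\ret(s)$ for $\ret(\T(s))$.

\begin{remark}
The search procedure displayed in \cite{bg07} omits the variables, so it does
not say which values are handed down when all transitional instances fail. Our
choice is the one made in the model graph construction of that paper.
\end{remark}

\begin{definition}[Stable sequent]
A saturated sequent is stable if each transitional instance that applies to it
is idle when $\T(u)$ is placed above its left premise $u$.
\end{definition}

\begin{lemma}\label{lem:stable}
For plain $s$, every member of $\ret(s)$ is stable and extends $s$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:term}, it is plain and extends $s$. By
Definition~\ref{def:ret}, it is the conclusion of $\Ret$ or of an idle
application in $\T(s)$. Our search keeps these only at stable sequents. \qed
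\end{proof}

\subsection{The Model and the Truth Lemma}

\begin{definition}
The worlds of $\M$ are the stable sequents. A world $s$ forces $p$ iff
$p\in\Gamma_s$, and
\[
s\le t\quad\text{iff}\quad\Gamma_s\subseteq\Gamma_t\ \text{ and }\ \Delta_t\subseteq\Delta_s .
\]
\end{definition}

This is a model: the empty sequent is stable, $\le$ is a partial order, and
the worlds that force $p$ are upward closed.

\begin{lemma}[Witnesses]\label{lem:witness}
Let $s$ be stable. If $\varphi\to\psi\in\Delta_s$, then some stable $t\ge s$
has $\varphi\in\Gamma_t$ and $\psi\in\Delta_t$. If
$\varphi\excl\psi\in\Gamma_s$, then some stable $t\le s$ has
$\varphi\in\Gamma_t$ and $\psi\in\Delta_t$.
\end{lemma}
\begin{proof}
Let $\varphi\to\psi\in\Delta_s$. By (S4), $\psi\in\Delta_s$, so if
$\varphi\in\Gamma_s$ we take $t=s$. Otherwise $\ImpR$ applies, with left
premise $u=(\Gamma_s,\varphi\vdash\psi)$. As $s$ is stable, the application is
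idle, so by Lemma~\ref{lem:ret} some $t\in\ret(u)$ has
$\Delta_t\subseteq\Delta_s$. By Lemma~\ref{lem:stable}, $t$ is stable and
extends $u$. Hence $\Gamma_s\cup\{\varphi\}\subseteq\Gamma_t$ and
$\psi\in\Delta_t$, and in particular $s\le t$. The second claim is symmetric.
\qed
\end{proof}

\begin{lemma}[Truth]\label{lem:truth}
Each world $s$ of $\M$ forces all members of $\Gamma_s$ and rejects all
members of $\Delta_s$.
\end{lemma}
\begin{proof}
We use induction on the formula, for all $s$ at once. Variables and constants
are settled by (S1), and conjunctions and disjunctions by (S2). An implication
in $\Delta_s$ or an exclusion in $\Gamma_s$ is settled by
Lemma~\ref{lem:witness} and the induction hypothesis at $t$.

Suppose that $\varphi\to\psi\in\Gamma_s$ and $t\ge s$, or that
$\varphi\excl\psi\in\Delta_s$ and $t\le s$. By the definition of $\le$, the
formula lies on the same side of $t$. So (S3) gives $\varphi\in\Delta_t$ or
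$\psi\in\Gamma_t$. By the induction hypothesis, $t$ rejects $\varphi$ or
forces $\psi$. As $t$ was arbitrary, $s$ forces the implication in the first
case and rejects the exclusion in the second. \qed
\end{proof}

\subsection{Main Completeness Proof}

\begin{theorem}[Completeness]\label{thm:complete}
Every valid plain sequent $s$ is derivable in $\GBiInt$. In fact, $\T(s)$ is a
derivation of it.
\end{theorem}
\begin{proof}
If $\T(s)$ is not a derivation, Lemma~\ref{lem:ret} gives some $t\in\ret(s)$.
By Lemma~\ref{lem:stable}, $t$ is a world of $\M$ and extends $s$. By
Lemma~\ref{lem:truth}, it falsifies $s$. \qed
\end{proof}

With Theorems~\ref{thm:term} and~\ref{thm:sound}, this shows that building
$\T(s)$ decides whether $s$ is valid. We also recover the result of
\cite{bg07} on the shape of counter-models. A \emph{di-tree} is an undirected
tree with a direction assigned to each edge.

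\begin{corollary}
A plain sequent that is not valid is falsified in a model whose order is the
reflexive and transitive closure of a finite di-tree.
\end{corollary}
\begin{proof}
Call the sequent $s_0$. By Theorem~\ref{thm:sound} and Lemma~\ref{lem:ret},
$\ret(s_0)$ is not empty. Start with one node, labelled by a member of it.
Whenever a node has label $s$ and the proof of Lemma~\ref{lem:witness} supplies
a witness $t\ne s$, attach a fresh node labelled $t$. Direct the edge towards
the new node for an implication, and away from it for an exclusion.

In the implication case, $t$ extends $u$ and $t\sqsubseteq u\sqsubseteq s$, so
\eqref{eq:small} gives $t\lhd s$ by (F). In the exclusion case, $t\lhd s$ by
(B). The di-tree is finitely branching, so it is finite by Lemma~\ref{lem:wf}.
Let a node force $p$ iff its label does. Labels are saturated and increase in
$\le$ along edges, and every node has its witnesses. The proof of
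Lemma~\ref{lem:truth} uses nothing else, so the initial node falsifies $s_0$.
\qed
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}

The variables of $\GBiInt$ record a set of sequents. Every world that falsifies
the root falsifies one of them, which gives soundness. If idle applications
are kept only as a last resort, each of them is itself a world that falsifies
the root, which gives completeness. One well-founded relation proves
termination and also bounds the depth of the counter-models.

Our cubic bound concerns the length of branches. It gives no polynomial bound
on the size of trees or of the sets they return, and it would be useful to know
how far those sets can be pruned. One may also ask whether returned sequents
form a model in related calculi for tense logics. The termination argument
would need to be revisited there, since it uses the fact that a transitional
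step keeps one side of the sequent and discards the other.

\begin{thebibliography}{99}

\bibitem{bg07}
L.~Buisman and R.~Gor\'e.
A cut-free sequent calculus for bi-intuitionistic logic.
In \emph{TABLEAUX 2007}, LNCS 4548. Springer, 2007.
Extended version: arXiv:0704.1707.

\bibitem{dragalin}
A.~G. Dragalin.
\emph{Mathematical Intuitionism: Introduction to Proof Theory}.
American Mathematical Society, 1988.

\bibitem{fitting}
M.~Fitting.
\emph{Intuitionistic Logic, Model Theory and Forcing}.
North-Holland, 1969.

\bibitem{gp10}
R.~Gor\'e and L.~Postniece.
Combining derivations and refutations for cut-free completeness in
bi-intuitionistic logic.
\emph{Journal of Logic and Computation}, 20(1):233--260, 2010.

\bibitem{gpt08}
R.~Gor\'e, L.~Postniece and A.~Tiu.
Cut-elimination and proof-search for bi-intuitionistic logic using nested
sequents.
In \emph{Advances in Modal Logic 7}. College Publications, 2008.

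\bibitem{ko17}
T.~Kowalski and H.~Ono.
Analytic cut and interpolation for bi-intuitionistic logic.
\emph{Review of Symbolic Logic}, 10(2):259--283, 2017.

\bibitem{la13}
O.~Lahav and A.~Avron.
A unified semantic framework for fully structural propositional sequent
systems.
\emph{ACM Transactions on Computational Logic}, 14(4), 2013.

\bibitem{os22}
H.~Ono and K.~Sano.
Analytic cut and Mints' symmetric interpolation method for bi-intuitionistic
tense logic.
In \emph{Advances in Modal Logic 14}. College Publications, 2022.

\bibitem{pu09}
L.~Pinto and T.~Uustalu.
Proof search and counter-model construction for bi-intuitionistic
propositional logic with labelled sequents.
In \emph{TABLEAUX 2009}, LNCS 5607. Springer, 2009.

\bibitem{pu11}
L.~Pinto and T.~Uustalu.
Relating sequent calculi for bi-intuitionistic propositional logic.
arXiv:1101.5445, 2011.

\bibitem{postniece}
L.~Postniece.
\emph{Proof Theory and Proof Search of Bi-Intuitionistic and Tense Logic}.
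PhD thesis, The Australian National University, 2010.

\bibitem{rauszer74}
C.~Rauszer.
A formalization of the propositional calculus of H-B logic.
\emph{Studia Logica}, 33:23--34, 1974.

\bibitem{rauszer80}
C.~Rauszer.
An algebraic and Kripke-style approach to a certain extension of
intuitionistic logic.
\emph{Dissertationes Mathematicae}, 167, 1980.

\bibitem{svejdar}
V.~\v{S}vejdar.
On sequent calculi for intuitionistic propositional logic.
\emph{Commentationes Mathematicae Universitatis Carolinae}, 47(1):159--173,
2006.

\end{thebibliography}
\end{document}
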